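# Minimax U-calibration rates for forecasting tasks on convex bodies

Claude

*Autonomous unpublished manuscript*

## Abstract

In U-calibration, a forecaster predicts a sequence of outcomes and must have small regret under every bounded proper scoring rule. Equivalently, every decision maker who best-responds to the forecasts must have small external regret. The optimal rate is known on the probability simplex, where an unknown rule costs no more than the hardest known one. For other outcome sets, including the Euclidean ball and the cube, the known bounds differ by a polynomial factor in the dimension. We close this gap. On the $d$-dimensional Euclidean ball, the minimax expected regret over $T$ rounds is $\Theta(\min\{d^{1/4}\sqrt T,\;T/\log T\})$ for all $d$ and $T$, although each single rule admits regret $O(\sqrt T)$. In particular, no dimension-free polynomial rate exists. For long horizons, the rate is $\Theta(d^{1/(2\min\{r,2\})}\sqrt T)$ on every $\ell_r$ ball, and it is at least of order $d^{1/4}\sqrt T$ on every convex body. When forecasting $d$ events, a fixed average regret $\delta$ requires $d^{1/2-O(\delta)}$ rounds, compared with $O(\log d)$ for a known rule.

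## 1 Introduction

Forecasts are often published without knowing who will use them. Predicted travel times, demand levels or probabilities of rain are read by many decision makers, each of whom picks the action that would be best if the forecast were correct. A basic requirement is that none of them does much worse than with the best fixed action in hindsight. Kleinberg et al. (2023) named this requirement *U-calibration* and expressed it as small regret under all bounded proper scoring rules.

For outcomes in $d$ categories, the optimal expected regret after $T$ rounds is $\Theta(\sqrt{dT})$ (Luo et al., 2024). The lower bound holds for a single rule that is known to the forecaster, so serving all users at once costs nothing extra in the worst case.

For vector-valued outcomes, the picture has been incomplete. On the Euclidean unit ball, any known rule admits regret $O(\sqrt T)$ in every dimension. When the rule is unknown, there are two approaches: **(a)** perturbing the empirical mean gives regret $O(d^{1/4}\sqrt T)$, which depends on the dimension, and **(b)** calibrated forecasting gives regret $O(T/\log T)$ (Fishelson & Mohri, 2026), which is dimension-free but needs exponentially many rounds to reach a given accuracy. Tang (2027) proved that the rate in **(b)** is optimal for calibration, and pointed to weaker decision-theoretic guarantees as a direction for high-dimensional outcomes. U-calibration is the most basic such guarantee. To our knowledge, it has remained open whether it admits the single-rule rate $\sqrt T$, or any dimension-free polynomial rate.

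We show that it does not. The better of **(a)** and **(b)** is optimal up to a universal constant, for every dimension and horizon. Writing $U_T(\mathcal Y)$ for the minimax regret on an outcome set $\mathcal Y\subset\mathbb R^d$, we prove the following.

- On the Euclidean ball, $U_T=\Theta(\min\{d^{1/4}\sqrt T,\,T/\log T\})$ (Theorem 5.10).
- On every convex body, $U_T$ lies between the orders $d^{1/4}\sqrt T$ and $d^{1/2}\sqrt T$ once $T\ge\sqrt d\log^3T$ (Theorem 5.12). For long horizons we determine the rate on all $\ell_r$ balls, which realise every exponent between $1/4$ and $1/2$ (Corollary 5.13).
- On the cube, a fixed average regret $\delta$ requires $d^{1/2-O(\delta)}$ rounds (Theorem 6.1). An unknown rule thus makes the dependence on $d$ exponentially worse.

The lower bounds are the new part of these statements. They apply to all randomised forecasters and use outcome sequences fixed in advance. The upper bounds follow from known methods, and we prove them in the appendix for completeness.

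Section 2 defines the problem, Section 3 collects background, and Section 4 reviews earlier work. Section 5 constructs the hard scoring rules and derives the rates on balls and general bodies. Section 6 treats multi-event forecasting. Section 7 discusses consequences and limitations.

## 2 Problem Statement

Let $\mathcal Y\subset\mathbb R^d$ be a convex body, that is, a compact convex set with non-empty interior. A *scoring rule* is a Borel function $S:\mathcal Y\times\mathcal Y\to\mathbb R$ that is affine in its second argument. The value $S(p,y)$ is the loss of forecast $p$ on outcome $y$. The rule is *proper* if
$$S(q,q)\le S(p,q)\qquad\text{for all }p,q\in\mathcal Y.$$
Let $\mathcal S(\mathcal Y)$ be the set of proper rules with values in $[-1,1]$.

In round $t=1,\dots,T$, a *forecaster* issues $p_t\in\mathcal Y$ as a measurable function of $y_1,\dots,y_{t-1}$ and a random seed. Under any proper rule, the best constant forecast is the mean $\bar y=\frac1T\sum_ty_t$. We define
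$$\mathrm{Reg}_S=\sum_{t=1}^T\bigl(S(p_t,y_t)-S(\bar y,y_t)\bigr),\qquad U_T(\mathcal Y)=\inf_{\text{forecasters}}\ \sup_{S\in\mathcal S(\mathcal Y)}\ \sup_{y_1,\dots,y_T\in\mathcal Y}\mathbb E\,\mathrm{Reg}_S .$$
This is the minimax *pseudo U-calibration error* in the terminology of Luo et al. (2024). It is invariant under invertible affine maps of $\mathcal Y$.

We write $B_r^d$ for the unit ball of the $\ell_r$ norm on $\mathbb R^d$ and $e_i$ for the standard basis vectors. Throughout, $T\ge2$ and $\log$ has base 2. Besides the simplex, two outcome sets are of particular interest.

**Embedded outcomes.** An outcome is represented by a feature vector in $B_2^d$, and the forecast estimates its mean. The loss of each action is an affine function of the features.

**Multi-event forecasting.** An outcome records which of $d$ events occur. After rescaling, $\mathcal Y=B_\infty^d$. Choosing one of $d$ experts is one of the decision problems that such a forecast must serve.

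## 3 Background on U-Calibration

### 3.1 Scoring rules from decision problems

Let $\mathcal A\subset\mathbb R^d$ be a compact set of actions, where action $a$ has loss $\langle a,y\rangle$. For a Borel choice of best responses $a(p)\in\arg\min_{a\in\mathcal A}\langle a,p\rangle$, the rule
$$S(p,y)=\langle a(p),y\rangle\tag{1}$$
is proper, and $\mathrm{Reg}_S$ is the external regret of the decision maker. Conversely, a proper rule describes a decision maker whose actions are the affine functions $S(p,\cdot)$.

A forecaster who knows $S$ can run online mirror descent over mixtures of these affine functions. This gives expected regret $O(\sqrt T)$ on $B_2^d$ and $O(\sqrt{T\log 2d})$ on $B_\infty^d$ (see Shalev-Shwartz, 2012).

### 3.2 Forecasters for an unknown rule

The first forecaster reports the mean of the past outcomes together with one randomly weighted fictitious outcome. This is the perturbed-leader method of Hannan (1957) and Kalai & Vempala (2005).

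**Proposition 3.1.** *Every convex body $\mathcal Y\subset\mathbb R^d$ satisfies $U_T(\mathcal Y)\le4\sqrt{(d+1)T}$. For $1\le r\le\infty$,*
$$U_T(B_r^d)\le8\sqrt{\kappa T},\qquad\text{where }\kappa=d^{1/\min\{r,2\}}.$$

The second forecaster replays harmonically weighted averages of past outcomes. It is due to Fishelson & Mohri (2026).

**Proposition 3.2.** *For every $d$, $U_T(B_2^d)\le15\,T/\log T$.*

The proofs are in Appendices A and B.

## 4 Related Work

**U-calibration on the simplex.** Kleinberg et al. (2023) obtained expected regret $O(d\sqrt T)$ for $d$ categories and asked for the optimal dependence on $d$. Luo et al. (2024) showed that the rate is $\Theta(\sqrt{dT})$. Frongillo et al. (2026) and Dewasurendra (2026) study forecasters that also adapt to smooth rules. The lower bound of Luo et al. uses a fixed rule. By Section 3.1, such an argument cannot give more than $\sqrt T$ on the ball.

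**Forecasts for downstream decision makers.** Noarov et al. (2025) forecast vector outcomes for a given finite family of decision makers. Roth & Shi (2024) and Rivkin et al. (2026) control swap regret for unknown decision makers. In high dimensions, their bounds depend on the number of actions or require smoothed responses. We allow arbitrary action sets and exact best responses.

**High-dimensional calibration.** Peng (2025), Fishelson et al. (2025) and Fishelson & Mohri (2026) give calibrated forecasters with mild dependence on the dimension. The closest work to ours is Tang (2027), who shows that calibration error $\delta T$ on the ball requires $\Theta(e^{\pi/\delta})$ rounds once $d\ge C\delta^{-5}$. That proof uses the randomly labelled trees of Peng (2025), together with an idea it attributes to Zou: test vectors that are hidden in the present and correlated with all future outcomes. Our Lemma 5.4 and the random labelling that follows it are a version of this device.

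Calibration lower bounds do not imply ours. A calibration test may depend on the forecast arbitrarily, whereas an action must be a best response to it. The difference is substantial, since in dimension $d=C\delta^{-5}$ Proposition 3.1 achieves U-calibration in polynomially many rounds.

**Perturbation methods and optimisation lower bounds.** The factor $d^{1/4}$ is familiar from upper bounds for perturbed leaders (Hazan, 2019, Chapter 5). It can be avoided when the action set is known to be a ball (Rakhlin et al., 2012). Ordering hidden directions by a linearly decreasing bonus is an idea of Nemirovski (1994) from parallel convex optimisation, where Bubeck et al. (2019) obtained chains of length about $\sqrt d$. We scale the bonus by the norm of the forecast on unused coordinates, and we protect each link of the chain by a sign that takes many rounds to learn.

## 5 Hard scoring rules for vector outcomes

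It is convenient to let forecasts range over a whole vector space and to transfer the resulting bounds to $\mathcal Y$ afterwards.

**Definition 5.1.** An *instance* on a normed space $(\mathbb R^N,\|\cdot\|)$ is a random pair $(S,(y_t)_{t\le T})$ that takes finitely many values and is independent of the forecaster's seed. Here $S$ is a proper rule on $\mathbb R^N\times\mathbb R^N$ with $|S(p,y)|\le\|y\|$. The instance *forces regret* $\rho$ if $\mathbb E\,\mathrm{Reg}_S\ge\rho$ for every forecaster with values in $\mathbb R^N$.

**Lemma 5.2.** *Suppose that an instance forces regret $\rho$. Let $\beta:\mathcal Y\to\mathbb R^N$ be an affine map whose image contains all outcomes of the instance, and suppose that $\|\beta(y)\|\le\lambda$ on $\mathcal Y$. Then $U_T(\mathcal Y)\ge\rho/\lambda$.*

*Proof.* Fix a preimage in $\mathcal Y$ for each possible outcome. Given a forecaster on $\mathcal Y$, feed it these preimages and apply $\beta$ to its forecasts. This defines a forecaster on $\mathbb R^N$, whose expected regret is at least $\rho$.

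The rule $S'(p,y)=S(\beta(p),\beta(y))/\lambda$ belongs to $\mathcal S(\mathcal Y)$. Since $\beta$ preserves means, the regret of the original forecaster under $S'$ equals $\mathrm{Reg}_S/\lambda$. Hence some realisation of the instance gives it expected regret at least $\rho/\lambda$. ∎

### 5.1 A first lower bound

The classical coin-tossing argument will cover small dimensions.

**Lemma 5.3.** *For every $\ell_r$ norm, there is an instance with outcomes $\pm e_1$ that forces regret $\sqrt{T/3}$.*

*Proof.* Use (1) with $\mathcal A=\{\pm e_1\}$, and let $y_t=z_te_1$ with independent uniform signs $z_t$. Every forecaster has expected loss zero. The mean forecast has total loss $-|D|$, where $D=\sum_tz_t$. By Hölder's inequality, $\mathbb E|D|\ge(\mathbb ED^2)^{3/2}/(\mathbb ED^4)^{1/2}\ge\sqrt{T/3}$. ∎

To go further, we must use the forecaster's ignorance of the rule. We give the decision maker $n$ groups of actions, which become costly one after another and then stay costly. A small bonus favours earlier groups. To move the decision maker past the group that has just become costly, the forecaster must guess a hidden sign. Noise in unexplored directions does not help, because the bonus grows in proportion to that noise.

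### 5.2 The staircase instance

Fix $r\in[1,2]$, integers $n$ and $m$, and a number $\varepsilon$ with
$$2\le n\le T,\qquad m\ge(500n)^r,\qquad0<\varepsilon\le\tfrac16\sqrt{n/T}.\tag{2}$$
The ambient space consists of $G$ blocks of $m$ coordinates. For $x=(x^1,\dots,x^G)$ we use the norm and dual norm
$$\|x\|=\max_g\|x^g\|_r,\qquad\|x\|_*=\sum_g\|x^g\|_{r'},\qquad\frac1r+\frac1{r'}=1.$$
For a set $Z$ of coordinates, $x_Z$ is the vector that agrees with $x$ on $Z$ and vanishes elsewhere.

**The tree.** Take a complete ordered $K$-ary tree of depth $h$ with $K^h\ge n$, and number its leaves from left to right. For $j\le n$, let $\mathrm{Anc}(j)$ be the set of the $h$ non-root nodes on the path to leaf $j$. Let $\mathrm{Left}(j)$ be the set of all siblings that lie to the left of these nodes.

**Lemma 5.4.** *For $i,j\le n$, we have $|\mathrm{Anc}(i)\cap\mathrm{Left}(j)|=\mathbf 1_{i<j}$.*

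*Proof.* A node lies in the intersection exactly when the paths to $i$ and $j$ separate at its parent, and the path to $i$ continues through it, to the left of the path to $j$. There is one such node if $i<j$ and none otherwise. ∎

Let $V$ consist of $\bigcup_{j\le n}\mathrm{Anc}(j)$ and $n$ further indices $1^*,\dots,n^*$, which we call *probes*. Each $\mathrm{Left}(j)$ is contained in $V$. We assign the elements of $V$ to blocks and choose a weight $w$ in one of two ways.

- **Design A.** Take $G=1$, $K=2$, $n=2^h$ and $w=h^{1/r}$.
- **Design B.** Take $G=Kh+1$, $r=2$ and $w=h$. The probes share one block. Each tree node goes to one of the other $Kh$ blocks, according to its depth and its position among its siblings.

In both designs, each block receives at most $3n$ indices. Design B is needed only in Section 6.

**The labelling.** Give each $v\in V$ a coordinate $\iota(v)$ in its block, uniformly at random among injective assignments. Draw independent uniform signs $\zeta_v$ and put $f_v=\zeta_ve_{\iota(v)}$. These vectors are orthonormal. Let $Z$ be the set of unused coordinates.

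**The outcomes.** Divide time into $n$ stages of $L=\lfloor T/n\rfloor$ rounds, and set $y_t=0$ in any remaining rounds. Let $z_1,\dots,z_T\in\{\pm1\}$ be independent coins of mean $2\varepsilon$, independent of the labelling. In stage $j$,
$$y_t=\tfrac12z_tf_{j^*}+\varepsilon w\sum_{v\in\mathrm{Left}(j)}f_v.\tag{3}$$

**The rule.** Define
$$u_i=f_{i^*}+\frac1w\sum_{v\in\mathrm{Anc}(i)}f_v\quad(i\le n),\qquad u_{n+1}=0,$$
and let the action set be
$$\mathcal A=\Bigl\{\tfrac13\Bigl(u_i+\frac{n+1-i}{n}\,\eta\Bigr)\ :\ 1\le i\le n+1,\ \ \eta=\eta_Z,\ \ \|\eta\|_*\le1\Bigr\}.$$
The minimum of $\langle\eta,p\rangle$ over the admissible $\eta$ is $-\|p_Z\|$. Fix a Borel choice of minimiser. Let $I(p)$ be the smallest index $i$ that minimises
$$\phi_i(p)=\langle u_i,p\rangle+\frac in\|p_Z\|.\tag{4}$$
These two choices define a best response $a(p)\in\mathcal A$, and $S$ is the rule (1).

**Lemma 5.5.** *This construction is an instance. For every forecaster,*
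$$\mathbb E\,\mathrm{Reg}_S\ \ge\ \frac\varepsilon3\sum_{j=1}^n\ \sum_{t\text{ in stage }j}\Pr\bigl(I(p_t)\le j\bigr).$$

*Proof.* In Design A, $\|u_i\|_*\le\|u_i\|_r\le2^{1/r}\le2$. In Design B, $\|u_i\|_*\le\|u_i\|_1\le2$. Every action therefore has dual norm at most 1, and $|S(p,y)|\le\|y\|$. Since $0\in\mathcal A$, we have $\sum_tS(\bar y,y_t)\le0$.

Let $t$ lie in stage $j$. The outcome vanishes on $Z$, so $S(p_t,y_t)=\frac13\langle u_{I(p_t)},y_t\rangle$. The coin $z_t$ is independent of $p_t$ and the labelling. Averaging over this coin and using Lemma 5.4 gives, for $i\le n$,
$$\mathbb E_{z_t}\langle u_i,y_t\rangle=\varepsilon\,\mathbf 1_{i=j}+\varepsilon\,|\mathrm{Anc}(i)\cap\mathrm{Left}(j)|=\varepsilon\,\mathbf 1_{i\le j}.$$
For $i=n+1$ the value is zero. Rounds after the last stage have zero loss. Summing over $t$ proves the claim. ∎

### 5.3 Regret on the staircase instance

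Fix a forecaster and a round $t$ in stage $j$, and write $p=p_t$. We show that $I(p)\le j$ with constant probability. The first lemma concerns the coordinates that have not yet appeared.

**Lemma 5.6.** *With probability at least $7/8$,*
$$\phi_j(p)-\langle f_{j^*},p\rangle\ \le\ \phi_i(p)\qquad\text{for all }i>j.\tag{5}$$

*Proof.* Let $V_j=\bigcup_{k\le j}(\mathrm{Left}(k)\cup\{k^*\})$. Condition on the seed, all coins, and the vectors $f_v$ with $v\in V_j$. By (3), this fixes $p$. All probabilities in this proof are conditional.

Let $W$ be the set of coordinates outside $\iota(V_j)$. It contains $Z$, and it has at least $m-3n\ge m/2$ coordinates in each block. The indices outside $V_j$ are assigned uniformly and injectively to $W$ within their blocks, and their signs are independent and uniform.

Put $M=\|p_W\|$ and
$$X_0=\langle u_j-f_{j^*},p\rangle,\qquad X_k=\langle u_{j+k},p\rangle\quad(1\le k\le n+1-j).$$
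By Lemma 5.4, these sums involve only indices outside $V_j$. If $M=0$, they all vanish, as does $p_Z$, and (5) holds. Assume that $M>0$, and put $x=M/(4n)$.

*Step 1: the unused coordinates retain half of the norm.* Consider a block that attains the maximum defining $M$. Each coordinate of $W$ in this block is used with probability at most $6n/m$. The sum of $|p_l|^r$ over the used ones therefore has expectation at most $6nM^r/m$. If $\|p_Z\|<M/2$, this sum exceeds $(1-2^{-r})M^r\ge M^r/2$. By Markov's inequality and (2),
$$\Pr(\|p_Z\|<M/2)\le\frac{12n}m\le\frac{12}{500}.\tag{6}$$

*Step 2: the sums $X_k$ are small.* Each has the form $\sum_vc_v\zeta_vp_{\iota(v)}$ with $\sum_v|c_v|^r\le1+h/w^r\le2$. Since $r\le2$, averaging over the signs gives
$$\mathbb E_\zeta|X_k|^r\le\Bigl(\sum_vc_v^2p_{\iota(v)}^2\Bigr)^{r/2}\le\sum_v|c_v|^r|p_{\iota(v)}|^r.$$
Moreover, $\mathbb E|p_{\iota(v)}|^r\le2M^r/m$. Thus
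$$(\mathbb E|X_k|^r)^{1/r}\le\mu:=4Mm^{-1/r},\qquad\text{and}\qquad\frac\mu x\le\frac{16}{500}.$$
In particular, $\Pr(|X_0|>x)\le\mu/x$. We claim that
$$\sum_{k\ge1}\Pr(|X_k|>kx)\le2\mu/x.\tag{7}$$
The last variable $X_{n+1-j}$ is zero. In Design A, the variables $X_1,\dots,X_{n-j}$ have a common distribution, because they have the same coefficients and there is only one block. If there are any such variables, the sum in (7) is at most $\mathbb E|X_1|/x\le\mu/x$. In Design B we have $r=2$, and Chebyshev's inequality bounds the sum by $\sum_k\mu^2/(kx)^2\le2\mu/x$. This proves (7).

*Step 3: comparison of the actions.* By Steps 1 and 2, outside an event of probability at most $(12+3\cdot16)/500<1/8$, we have
$$\|p_Z\|/n\ge2x,\qquad|X_0|\le x,\qquad|X_k|\le kx\quad(k\ge1).$$
In that case, for every $k\ge1$,
$$\phi_{j+k}(p)-\phi_j(p)+\langle f_{j^*},p\rangle=X_k-X_0+\frac kn\|p_Z\|\ge-kx-x+2kx\ge0.\qquad∎$$

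The second lemma concerns the current probe. Its coordinate is revealed in the first round of the stage, but its sign stays uncertain until the end.

**Lemma 5.7.** $\Pr(\langle f_{j^*},p\rangle\le0)\ge1/4$.

*Proof.* Condition on the seed, the assignment $\iota$, all signs other than $\zeta=\zeta_{j^*}$, and the coins of earlier stages. The forecast is then a function of the values $\zeta z_{t'}$ from the earlier rounds $t'$ of stage $j$. There are fewer than $L$ of them. Given $\zeta$, they are independent signs of mean $2\varepsilon\zeta$.

Since $\varepsilon\le1/6$, the relative entropy between the two laws of one observation is
$$2\varepsilon\ln\frac{1+2\varepsilon}{1-2\varepsilon}\le\frac{8\varepsilon^2}{1-2\varepsilon}\le12\varepsilon^2.$$
By Pinsker's inequality and (2), the two joint laws are at total variation distance at most $\sqrt{6L\varepsilon^2}\le1/\sqrt6<1/2$. Hence no function of the observations equals $\zeta$ with probability above $3/4$. The event $\langle f_{j^*},p\rangle>0$ requires the sign of $p_{\iota(j^*)}$ to equal $\zeta$. ∎

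**Proposition 5.8.** *Under (2), the staircase instance forces regret $\varepsilon T/48$ in both designs.*

*Proof.* The events of Lemmas 5.6 and 5.7 hold together with probability at least $1/4-1/8=1/8$. They imply that $\phi_j(p)\le\phi_i(p)$ for all $i>j$, so $I(p)\le j$. The stages contain $nL\ge T/2$ rounds, and Lemma 5.5 gives the result. ∎

### 5.4 The Euclidean ball

It remains to choose the parameters. We measure outcomes in an $\ell_s$ norm that may differ from the $\ell_r$ norm of the instance, as this will be needed for general bodies.

**Proposition 5.9.** *Let $r,s\in[1,2]$ and $m\ge1$. There is an instance on $(\mathbb R^m,\|\cdot\|_r)$ with outcomes in $B_s^m$ that forces regret $10^{-4}\rho$, where*
$$\rho=\min\Bigl\{m^{1/(2r)}\sqrt T,\ \frac T{(\log T)^{1/r+1/s}}\Bigr\}.$$

*Proof.* If $m^{1/r}<1000$, Lemma 5.3 gives regret at least $\rho/\sqrt{3000}$. Otherwise, let $n=2^h\ge2$ be the largest power of two not exceeding $\min\{T,m^{1/r}/500\}$. Use Design A with
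$$\varepsilon=\min\Bigl\{\frac16\sqrt{\frac nT},\ \frac1{2h^{1/r+1/s}}\Bigr\}.$$
Condition (2) holds. Since $|\mathrm{Left}(j)|\le h$, equation (3) gives $\|y_t\|_s\le\frac12+\varepsilon h^{1/r+1/s}\le1$. Finally, $h\le\log T$ and $n\ge\min\{T/2,m^{1/r}/1000\}$, so $\varepsilon T\ge\rho/190$. Proposition 5.8 gives regret at least $\rho/9120$. ∎

**Theorem 5.10.** *For all $d\ge1$ and $T\ge2$,*
$$10^{-4}\min\Bigl\{d^{1/4}\sqrt T,\frac T{\log T}\Bigr\}\ \le\ U_T(B_2^d)\ \le\ 15\min\Bigl\{d^{1/4}\sqrt T,\frac T{\log T}\Bigr\}.$$

*Proof.* Apply Proposition 5.9 with $r=s=2$ and $m=d$, and Lemma 5.2 with the identity map. The upper bound combines Propositions 3.1 and 3.2. ∎

For small $\delta$, the number of rounds needed for average regret $\delta$ is therefore
$$\min\bigl\{\Theta(\sqrt d/\delta^2),\ 2^{\Theta(1/\delta)}\bigr\}.$$
For $d\ge T^2$, the regret has order $T/\log T$. In this regime, U-calibration has the same rate as calibration itself.

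### 5.5 General convex bodies

One might hope that a better shaped outcome set avoids the factor $d^{1/4}$. To rule this out, we use two published results.

*John's theorem* (John, 1948). After an invertible affine map, a convex body $\mathcal Y\subset\mathbb R^d$ is contained in $B_2^d$ and contains finitely many unit vectors $x_i$ such that $\sum_ic_ix_ix_i^\top=\mathrm{Id}$ for some $c_i>0$.

*Restricted invertibility* (Spielman & Srivastava, 2012, with parameter $1/2$). If a matrix $A$ has $N$ columns of unit Euclidean length, then at least $\lfloor N/(4\|A\|_{\mathrm{op}}^2)\rfloor$ of them form a matrix $X$ with $\|Xv\|_2\ge\frac12\|v\|_2$ for all $v$.

The following consequence is a version of the proportional Dvoretzky–Rogers factorisation (Bourgain & Szarek, 1988) that does not require symmetry.

**Lemma 5.11.** *For every convex body $\mathcal Y\subset\mathbb R^d$, there are an integer $m\ge d/32$ and an affine map $\beta$ with $B_1^m\subset\beta(\mathcal Y)\subset2\sqrt2\,B_2^m$.*

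*Proof.* For $d<16$, map $\mathcal Y$ affinely onto $[-1,1]$. Otherwise, put $m=\lfloor d/16\rfloor$ and apply John's theorem. Taking traces gives $\sum_ic_i=d$.

Choose $Q$ with $Qc_i\ge1$ for all $i$, and let $A$ have $\lceil Qc_i\rceil$ columns equal to $x_i$. It has at least $Qd$ columns, and $AA^\top\preceq2Q\,\mathrm{Id}$. Restricted invertibility provides $\lfloor d/8\rfloor\ge2m$ columns, of which we keep $2m$. The pseudoinverse $X^\dagger$ of the resulting matrix has operator norm at most 2 and maps these columns to $e_1,\dots,e_{2m}$.

Define $\beta(y)_k=(X^\dagger y)_{2k-1}-(X^\dagger y)_{2k}$ for $k\le m$. This map has operator norm at most $2\sqrt2$. The convex set $\beta(\mathcal Y)$ contains $\pm e_1,\dots,\pm e_m$, and hence $B_1^m$. ∎

**Theorem 5.12.** *For every convex body $\mathcal Y\subset\mathbb R^d$ and every $T\ge2$,*
$$10^{-5}\min\Bigl\{d^{1/4}\sqrt T,\frac T{\log^{3/2}T}\Bigr\}\ \le\ U_T(\mathcal Y)\ \le\ 4\sqrt{(d+1)T}.$$

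*Proof.* Apply Proposition 5.9 with $r=2$ and $s=1$, and transfer it by Lemmas 5.2 and 5.11. The constant loses a factor of at most $2\sqrt2\cdot32^{1/4}<10$. The upper bound is Proposition 3.1. ∎

**Corollary 5.13.** *Let $1\le r\le\infty$ and $\kappa=d^{1/\min\{r,2\}}$. Then*
$$10^{-5}\min\Bigl\{\sqrt{\kappa T},\frac T{\log^2T}\Bigr\}\ \le\ U_T(B_r^d)\ \le\ 8\sqrt{\kappa T}.$$
*In particular, $U_T(B_r^d)=\Theta(\sqrt{\kappa T})$ whenever $T\ge\kappa\log^4T$, with constants independent of $r$.*

*Proof.* For $r\le2$, use Proposition 5.9 with $s=r$ and $m=d$, followed by Lemma 5.2. For $r>2$, use Theorem 5.12. The upper bound is Proposition 3.1. ∎

Table 1 compares these rates with the classical lower bounds obtained from a fixed rule.

**Table 1:** Orders of regret. The row for the Euclidean ball holds for all horizons, and the other rows for long horizons.

| Outcome set | Bound from a fixed rule | Minimax rate $U_T$ | Reference |
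|---|---|---|---|
| Simplex | $\sqrt{dT}$ | $\sqrt{dT}$ | Luo et al. (2024) |
| $\ell_r$ ball, $1<r<2$ | $d^{1/r-1/2}\sqrt T$ | $d^{1/(2r)}\sqrt T$ | Corollary 5.13 |
| Euclidean ball | $\sqrt T$ | $\min\{d^{1/4}\sqrt T,\,T/\log T\}$ | Theorem 5.10 |
| Cube | $\sqrt{T\log d}$ | $d^{1/4}\sqrt T$ | Corollary 5.13 |

## 6 Application to multi-event forecasting: fixed accuracy

On the cube, Corollary 5.13 gives the optimal rate once the target accuracy is polylogarithmically small in $d$. It does not exclude that polylogarithmically many rounds suffice at a *fixed* accuracy. Design B excludes this by using a tree of bounded depth.

**Theorem 6.1.** *Let $h\ge1$ be an integer and $T\ge2$. If $d\ge1.5\cdot10^6\,h\,T^{2+1/h}$, then*
$$U_T(B_\infty^d)\ge\frac T{288\,h}.$$

*Proof.* Use Design B with $n=T$, $K=\lceil T^{1/h}\rceil$ and $\varepsilon=1/(6h)$. Let $m$ be the smallest power of two that is at least $(500T)^2$. Condition (2) holds. Moreover, $G=Kh+1\le3hT^{1/h}$ and $m\le5\cdot10^5\,T^2$, so $Gm\le d$.

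Let $F$ be an $m\times m$ Hadamard matrix, which has entries $\pm1$ and satisfies $FF^\top=m\,\mathrm{Id}$. Split the first $Gm$ coordinates of $y\in B_\infty^d$ into blocks $y^g$, and define $\beta(y)^g=Fy^g/m$. Then $\|\beta(y)^g\|_2=\|y^g\|_2/\sqrt m\le1$, so $\|\beta(y)\|\le1$.

The set $\mathrm{Left}(j)$ has at most one node for each depth and sibling position. An outcome $x$ of the instance therefore has at most one non-zero entry per block, of absolute value at most $1/2$. The vectors $y^g=F^\top x^g$, padded with zeros, give a preimage of $x$ in the cube. Proposition 5.8 and Lemma 5.2 complete the proof. ∎

Fix $0<\delta\le1/300$ and take $h=\lfloor1/(300\delta)\rfloor$. By Theorem 6.1, the inequality $U_T(B_\infty^d)\le\delta T$ requires
$$T>\Bigl(\frac d{1.5\cdot10^6\,h}\Bigr)^{\frac12-\frac1{4h+2}}=d^{1/2-O(\delta)}\qquad\text{as }d\to\infty.$$
By Proposition 3.1, $64\sqrt d/\delta^2$ rounds suffice. A decision maker who runs their own learning algorithm needs only $O(\delta^{-2}\log d)$ rounds.

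## 7 Discussion

**Scope and limitations.** Our criterion is the largest expected regret over rules. The lower bounds also hold for the stronger criterion $\mathbb E\sup_S\mathrm{Reg}_S$, but we claim no matching upper bounds for it. With fresh randomness in each round, the upper bounds for our criterion extend to adaptive adversaries, because the conditional law of each forecast depends only on past outcomes. Restricting to strictly proper rules changes nothing, since any rule can be mixed with an arbitrarily small multiple of the quadratic rule $\|p\|_2^2-2\langle p,y\rangle$.

Outside the Euclidean ball, logarithmic gaps remain on the $\ell_r$ balls at short horizons. The hard decision makers have large action sets, so our results do not preclude better rates when the number of actions is small.

**Choice of perturbation.** Definition 5.1 places no constraint on the forecasts, which gives a consequence for online linear optimisation. Consider any method that computes a direction from past losses and random bits, without knowing the action set, and plays the answer of a linear optimisation oracle. By Proposition 5.9, it has regret $\Omega(\min\{d^{1/4}\sqrt T,T/\log T\})$ for some action set in the Euclidean unit ball and some oracle for that set. No such perturbation scheme removes the factor $d^{1/4}$, even if its distribution depends on the observed losses. Methods that use earlier oracle answers are not covered, and they can achieve a dimension-free polynomial rate (Hazan & Kale, 2012).

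**Open directions.** Theorem 5.12 confines the long-horizon value of $U_T(\mathcal Y)/\sqrt T$ to the range from $d^{1/4}$ to $d^{1/2}$. We do not have a geometric quantity that determines it for an arbitrary body. On the cube, it remains to decide whether the exponent of $d$ at fixed accuracy is exactly $1/2$.

## 8 Conclusion

A public forecast of a vector outcome cannot serve all decision makers as well as they could serve themselves. We have determined the cost up to universal constants on the Euclidean ball at every horizon, and on all $\ell_r$ balls at long horizons. On the Euclidean ball, perturbing the empirical mean is optimal until the dimension is nearly quadratic in the horizon, and calibrated forecasting is optimal beyond that point. At long horizons, a factor of $d^{1/4}$ is unavoidable on every convex outcome set.

## A Regret of the perturbed mean

*Proof of Proposition 3.1.* Let $(\xi,\omega)$ be a random point of the convex cone $C=\{(\xi,\omega):\omega>0,\ \xi\in\omega\mathcal Y\}$, and forecast
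$$p_t=\frac{\xi+\sum_{k<t}y_k}{\omega+t-1}\in\mathcal Y.$$
Put $y_0=\xi/\omega$. For $S\in\mathcal S(\mathcal Y)$, propriety shows that $p_t$ minimises $\omega S(\cdot,y_0)+\sum_{k<t}S(\cdot,y_k)$. Induction on the number of rounds gives, for every $q\in\mathcal Y$,
$$\omega S(p_1,y_0)+\sum_{t=1}^TS(p_{t+1},y_t)\le\omega S(q,y_0)+\sum_{t=1}^TS(q,y_t).$$
Thus the shifted forecasts $p_{t+1}$ have regret at most $2\omega$.

Replacing $(\xi,\omega)$ by $(\xi+y_t,\omega+1)$ turns $p_t$ into $p_{t+1}$. Let $\Delta$ be the supremum over $y\in\mathcal Y$ of the total variation distance between the laws of $(\xi,\omega)$ and $(\xi+y,\omega+1)$. Then
$$\mathbb E\,\mathrm{Reg}_S\le2\,\mathbb E\omega+2T\Delta.\tag{8}$$

*General bodies.* Take the density proportional to $e^{-\omega/\sigma}$ on $C$. Then $\omega$ has a Gamma distribution with mean $(d+1)\sigma$. The shifted law is the original law conditioned on $C+(y,1)\subset C$, an event of probability $e^{-1/\sigma}$. Hence $\Delta\le1/\sigma$. Choosing $\sigma=\sqrt{T/(d+1)}$ in (8) gives the first bound.

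*Balls.* Let $\omega$ be uniform on $[\sigma,2\sigma]$. Independently, let the coordinates of $\xi$ be independent with density $\psi(x)=b^{-1}\cos^2(\pi x/(2b))$ on $[-b,b]$, where $b=\sigma d^{-1/r}$. Then $\|\xi\|_r\le\sigma\le\omega$, as required.

We have $\int\psi'=0$ and $\int(\psi')^2/\psi=\pi^2/b^2$. Let $\Psi$ be the joint density of $\xi$. By Cauchy–Schwarz, the total variation distance between $\xi$ and $\xi+y$ is at most
$$\frac12\int|\langle\nabla\Psi,y\rangle|\le\frac{\pi\|y\|_2}{2b}\le\frac{\pi\kappa}{2\sigma}\qquad(y\in B_r^d).$$
The shift of $\omega$ adds at most $1/\sigma$. So (8) is at most $3\sigma+(2+\pi)\kappa T/\sigma$, whose minimum over $\sigma>0$ is below $8\sqrt{\kappa T}$. ∎

## B Regret of harmonic averaging

The argument follows Fishelson & Mohri (2026), with unnormalised averages as in Tang (2027).

*Proof of Proposition 3.2.* Put $H_l=\sum_{i=1}^l(i-\frac12)^{-1}$ and $H=H_T\ge\ln T$. Then
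$$\sum_{l=1}^T(H-H_l)=\sum_{i=1}^T\frac{i-1}{i-1/2}\le T.\tag{9}$$
Define
$$v_k=\frac1H\sum_{t<k}\frac{y_t}{k-t-1/2}\in B_2^d.$$
In round $t$, forecast $v_k$ with probability $1/(H(t-k+\frac12))$ for each $k\le t$, and forecast $0$ otherwise. By (9), the default forecast is used at most $T/H$ times in expectation, so it contributes at most $2T/H$ to the regret.

For $S\in\mathcal S(B_2^d)$, the affine function $g_k=S(v_k,\cdot)-S(\bar y,\cdot)$ has gradient of norm at most 2, and $g_k(v_k)\le0$ by propriety. The uses of $v_k$ therefore contribute at most $2\|R_k\|_2/H$, where
$$R_k=\sum_{t=k}^T\frac{y_t-v_k}{t-k+1/2}=\sum_{t=1}^T\frac{y_t}{t-k+1/2}+(H-H_{T-k+1})\,v_k.$$
The numbers $(l+\frac12)^{-1}$, $l\in\mathbb Z$, are the Fourier coefficients of $\mathrm i\pi e^{-\mathrm i\theta/2}$ on $(0,2\pi)$. By Parseval's identity, the matrix with entries $(t-k+\frac12)^{-1}$ has operator norm at most $\pi$. Applying this coordinatewise, and then using Cauchy–Schwarz and (9), gives $\sum_k\|R_k\|_2\le(\pi+1)T$. Altogether,
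$$\mathbb E\,\mathrm{Reg}_S\le\frac{(2\pi+4)\,T}{\ln T}\le\frac{15\,T}{\log T}.\qquad∎$$
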